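# Exact and Uniform Minimax Quickest Change Detection under Wasserstein Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quickest change detection is studied when the post-change distribution is known only to lie in one of finitely many Wasserstein balls centered at training data. For i.i.d. observations and a known pre-change distribution, Xie, Liang, and Veeravalli showed that their distributionally robust (DR) CuSum test is minimax to first order as the mean time to false alarm $\gamma$ grows. Two stronger results are proved here, and both allow the pre-change distribution to be uncertain as well. First, when the distributions may vary with time and with the past inside the uncertainty sets, a recursive test is shown to be exactly minimax at every $\gamma$, without any stochastic boundedness condition. In the i.i.d. model the same test is minimax up to an additive constant. Second, in the i.i.d. model, a finite bank of CuSum tests is shown to be first-order minimax uniformly over all training sets, radii, dimensions, and pre-change sets. The DR-CuSum test lacks this property: one outlying training sample can make its delay exceed the minimax delay by an arbitrarily large factor.

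## 1. Introduction

In quickest change detection (QCD), a stream of observations is monitored for a change in distribution at an unknown time. The aim is a short detection delay, subject to a lower bound $\gamma$ on the mean time to false alarm. For independent and identically distributed (i.i.d.) observations with known pre- and post-change distributions, the CuSum test of Page (1954) minimizes the worst-case delay of Lorden (1971) exactly (Moustakides 1986).

When the distributions are known only to lie in uncertainty sets, exact solutions have relied on a strong ordering assumption. Unnikrishnan, Veeravalli, and Meyn (2011) use joint stochastic boundedness, which supplies a single pair of least favorable distributions (LFDs) in the sense of Huber and Strassen (1973). Hou et al. (2023) treat non-stationary processes under a condition of the same kind.

Without such an ordering, the available optimality results are asymptotic. Molloy and Ford (2017) prove first-order minimaxity under weak stochastic boundedness. Xie (2022) applies their result to two Wasserstein balls, subject to a check of that condition. Ram and Ramdas (2026) and Ramdas (2026) obtain sharp first-order delays for composite i.i.d. classes, the latter in great generality. Fellouris and Sokolov (2016) prove optimality up to an additive constant for finite multisensor families. In these limits the problem is held fixed while $\gamma\to\infty$.

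Our starting point is the data-driven formulation of Xie, Liang, and Veeravalli (2023), cited below as XLV. There the pre-change distribution is known, and the post-change distribution lies in a union of $M$ Wasserstein balls. Their Theorem 3.1 identifies the member of a ball closest to the pre-change distribution in Kullback–Leibler (KL) divergence as an exponential tilt. Their Theorem 5.1 shows that the resulting DR-CuSum test attains the minimax delay $(1+o(1))\log\gamma/I^*$, where $I^*$ is the smallest divergence. They leave non-stationary observations to future work, and they note that optimality is not guaranteed when the pre-change distribution is estimated.

We allow any convex, weakly compact pre-change set, such as a single distribution or a second Wasserstein ball. The paper makes three contributions.

1. We solve the minimax problem **exactly, for every $\gamma>1$**, when the conditional distribution of each observation may be any member of the relevant set (Theorem 3.1). The optimal test keeps one number per scenario, and its update is designed by a finite-dimensional concave program. For one scenario, the LFDs are tilts that change with the state of a CuSum statistic.
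2. Under a mild support condition, the same test is minimax **up to an additive constant** in the i.i.d. model of XLV and in its non-stationary extension (Theorem 4.1). In a Gaussian example with $n$ training samples, its delay is at most $8\log\gamma$, while that of the DR-CuSum test is at least $n$ (Proposition 4.1).
3. In the i.i.d. model we prove a **uniform** first-order theorem (Theorem 5.1). For fixed $M$, one test has mean time to false alarm at least $\gamma^{1-o(1)}$ and delay at most $1+o(1)$ times the optimal delay at level $\gamma$ for the hardest known pair. The $o(1)$ terms do not depend on the uncertainty sets.

Several ideas are borrowed. State-dependent LFDs were used in sequential hypothesis testing by Fauß, Zoubir, and Poor (2020), which is the closest precedent for Section 3. Adaptive choice from convex sets was studied at the level of error exponents by Brandão et al. (2020). Using a promised future value as the state comes from dynamic contract theory (Spear and Srivastava 1987). Our false alarm bounds in Sections 4 and 5 are of the Shiryaev–Roberts or e-detector type (Shin, Ramdas, and Rinaldo 2024). The proof of Theorem 5.1 uses a vector minimax argument in the spirit of Blackwell (1956).

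Section 2 sets up the two models. Section 3 gives the exact solution, and Section 4 bounds its delay. Section 5 states the uniform theorem, and Section 6 concludes. Two proofs are deferred to the appendices.

## 2. Problem Setup

### 2.1. The Uncertainty Sets

Let $(\mathscr X,c)$ be a metric space whose closed bounded sets are compact, for example $\mathbb R^d$, and fix $s\ge1$. Scenario $m\in\{1,\dots,M\}$ has training samples $\omega_{m,1},\dots,\omega_{m,n_m}$, with empirical distribution $\widehat P_m$, and a radius $r_m>0$. With $\mathsf W_s$ the Wasserstein distance of order $s$, put
$$
\mathcal P_m=\{P:\mathsf W_s(P,\widehat P_m)\le r_m\},\qquad \mathcal P=\bigcup_m\mathcal P_m .
$$
Each $\mathcal P_m$ is convex. It is also weakly compact, because its $s$-th moments are bounded and $\mathsf W_s$ is lower semicontinuous.

The pre-change set $\mathcal Q$ is any nonempty, convex, weakly compact set of distributions. A *pair* is an element $(Q,P)$ of $\mathcal Q\times\mathcal P$. Write
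$$
I_m=\min_{Q\in\mathcal Q,\,P\in\mathcal P_m}\mathsf{KL}(P\|Q),\qquad I^*=\min_m I_m .
$$
Sections 3 and 4 assume $0<I^*<\infty$.

For $\lambda\ge0$ and $a\in\mathbb R^{n_m}$, define
$$
C^{(m)}_{\lambda,a}(x)=\min_i\{\lambda c^s(x,\omega_{m,i})+a_i\},\qquad
\kappa_m(\lambda,a)=\lambda r_m^s+\frac1{n_m}\sum_i a_i .
$$
The first function is the exponent in the tilt of XLV, with their $u$ equal to $-a$.

**Lemma 2.1.** *(i) $\mathbb E^P C^{(m)}_{\lambda,a}\le\kappa_m(\lambda,a)$ for all $P\in\mathcal P_m$.*

*(ii) For every bounded continuous $g$ there is $(\lambda,a)$ with $g\le C^{(m)}_{\lambda,a}$ and $\kappa_m(\lambda,a)=\max_{P\in\mathcal P_m}\mathbb E^Pg$. If $g\ge0$, then $a\ge0$.*

*Proof.* For (i), integrate against an optimal coupling of $P$ and $\widehat P_m$. For (ii), the duality theorem of Blanchet and Murthy (2019) and Gao and Kleywegt (2023) states that
$$
\max_{P\in\mathcal P_m}\mathbb E^Pg=\min_{\lambda\ge0}\Big\{\lambda r_m^s+\frac1{n_m}\sum_i\sup_x\big[g(x)-\lambda c^s(x,\omega_{m,i})\big]\Big\}.
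$$
Take the minimizing $\lambda$, and let $a_i$ be the $i$-th supremum. ∎

### 2.2. Two Minimax Robust QCD Problems

Tests may randomize. Along with $X_k$ we draw a uniform variable $\xi_k$ on $[0,1]$, independent of $X_k$ and of the past. Set $\mathcal F_k=\sigma(X_1,\xi_1,\dots,X_k,\xi_k)$. A test is a stopping time $\tau\ge1$.

*The i.i.d. model.* The observations are independent, with law $Q$ before the change-point $\nu$ and law $P$ from $\nu$ on. The mean time to false alarm is $\mathbb E^Q_\infty\tau$, and Lorden's delay is
$$
\mathsf{WADD}^{Q,P}(\tau)=\sup_{\nu\ge1}\operatorname{ess\,sup}\ \mathbb E_\nu^{Q,P}\big[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}\big].
$$

*The time-varying model.* Let $\mathfrak M^m_\nu$ be the set of laws under which the conditional distribution of $X_k$ given $\mathcal F_{k-1}$ lies in $\mathcal Q$ for $k<\nu$ and in $\mathcal P_m$ for $k\ge\nu$. Write $\mathfrak M_\infty$ when there is no change. This covers independent non-stationary data, and Markov chains whose transition distributions lie in the sets. Define
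$$
\mathsf{ARL}(\tau)=\inf_{\mathbb P\in\mathfrak M_\infty}\mathbb E\tau,\qquad
\mathsf{WADD}(\tau)=\sup_{m,\nu}\ \sup_{\mathbb P\in\mathfrak M_\nu^m}\operatorname{ess\,sup}\ \mathbb E\big[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}\big].
$$

*Optimal delays.* For $\gamma>1$, let
$$
\begin{aligned}
D_{\rm or}(\gamma)&=\sup_{(Q,P)}\ \inf\{\mathsf{WADD}^{Q,P}(\tau):\mathbb E^Q_\infty\tau\ge\gamma\},\\
D_{\rm iid}(\gamma)&=\inf\Big\{\sup_{(Q,P)}\mathsf{WADD}^{Q,P}(\tau):\inf_{Q\in\mathcal Q}\mathbb E^Q_\infty\tau\ge\gamma\Big\},\\
D_{\rm var}(\gamma)&=\inf\{\mathsf{WADD}(\tau):\mathsf{ARL}(\tau)\ge\gamma\}.
\end{aligned}
$$
The first is the delay of an oracle that is told the pair. The second, with $\mathcal Q$ a singleton, is the problem of XLV. We have $1\le D_{\rm or}\le D_{\rm iid}\le D_{\rm var}\le\gamma$. The last bound comes from stopping at an independent geometric time.

### 2.3. Preliminaries

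Three standard facts are used repeatedly.

- *Minimax theorem* (Fan 1953). Let $f(x,y)$ be real-valued, convex and lower semicontinuous in $x$ on a compact convex set, and concave in $y$ on a convex set. Then $\min_x\sup_yf=\sup_y\min_xf$.
- *Measurable selection* (Kuratowski and Ryll-Nardzewski). If $S$ is Polish and $K$ is compact metric, a closed subset of $S\times K$ with nonempty sections over $S$ has a Borel selector.
- *Approximation* (Lusin). Given finitely many probability measures, a Borel function with values in a compact interval is, almost everywhere under each, a limit of continuous functions with values in that interval.

We also need a non-asymptotic form of Lorden's lower bound, proved in Appendix A.

**Lemma 2.2.** *Let $I=\mathsf{KL}(P\|Q)\in(0,\infty)$, and let $J=\frac12\mathsf{KL}(P\|R)+\frac12\mathsf{KL}(Q\|R)$ with $R=(P+Q)/2$. If $\mathsf{WADD}^{Q,P}(\tau)\le D$, then $\mathbb E^Q_\infty\tau\le(e^{ID}-1)/J$.*

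## 3. Exactly Minimax Robust QCD: Time-Varying Distributions

### 3.1. The Recursive Test

Fix a delay budget $D>1$. Put $\mathcal W=[1,D]^M$ and $\mathbf D=(D,\dots,D)$. Vector inequalities and minima are coordinatewise.

The state of the test is a vector $w\in\mathcal W$. Its entry $w_m$ is a promised bound on the expected remaining time if scenario $m$ holds from now on. Let $\mathcal G(w)$ be the set of maps $g:\mathscr X\to[0,D]^M$ of the form
$$
g_m=D\wedge C^{(m)}_{\lambda_m,a_m},\qquad \lambda_m\ge0,\quad a_m\ge0,\quad \kappa_m(\lambda_m,a_m)=w_m-1. \tag{3.1}
$$
Let $\mathcal U$ be the set of continuous, concave, nondecreasing functions $U:\mathcal W\to[1,\infty)$. For $U\in\mathcal U$, define
$$
\widehat U(y)=\max\{\pi U(v):\pi\in[0,1],\ v\in\mathcal W,\ \pi v\le y\},\qquad y\in[0,D]^M, \tag{3.2}
$$
$$
(\mathsf TU)(w)=1+\max_{g\in\mathcal G(w)}\ \min_{Q\in\mathcal Q}\ \mathbb E^Q\,\widehat U(g(X)). \tag{3.3}
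$$
For continuous $g:\mathscr X\to[0,D]^M$, write $w_m(g)=1+\max_{P\in\mathcal P_m}\mathbb E^Pg_m$.

**Lemma 3.1.** *The function $\widehat U$ is continuous, concave and nondecreasing, with $\widehat U(0)=0$. The maxima in (3.2) and (3.3) have Borel maximizers, and $\mathsf TU\in\mathcal U$. The value of (3.3) is unchanged if $g$ ranges over all continuous maps into $[0,D]^M$ with $w(g)\le w$.*

*Proof.* The objective in (3.2) is concave in $(\pi,\pi v)$, and the constraints are linear in $(\pi,\pi v,y)$. Hence $\widehat U$ is concave. It is clearly nondecreasing and vanishes at $0$.

In (3.2) we may take $\pi=t\min(1,y_1,\dots,y_M)$ with $t\in[0,1]$, and $v=\mathbf D\wedge(y/\pi)$ when $\pi>0$. Since $U$ is bounded, the objective is jointly continuous in $(t,y)$. This gives continuity and a Borel maximizer.

By Lemma 2.1, every $g\in\mathcal G(w)$ has $w(g)\le w$. Conversely, every continuous $g$ with $w(g)\le w$ lies below a member of $\mathcal G(w)$; if $\kappa_m<w_m-1$, add a constant to $a_m$. This proves the last claim. That form of (3.3) shows that $\mathsf TU$ is concave and nondecreasing.

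Finally, write $(\lambda_m,a_m)=(w_m-1)\theta_m$, with $\theta_m$ in a fixed compact simplex. The integrand in (3.3) is bounded and jointly continuous in $(w,\theta,x)$. As $\mathcal Q$ is tight, the inner minimum is continuous in $(w,\theta)$. So $\mathsf TU$ is continuous and a Borel maximizer exists. ∎

The test $\tau_U$ starts from $W_0=\mathbf D$ and acts as follows at time $k$.

1. Take the maximizer $g$ of (3.3) at $w=W_{k-1}$.
2. Observe $X_k$, and take the maximizer $(\pi,v)$ of (3.2) at $y=g(X_k)$.
3. Stop if $\xi_k>\pi$. Otherwise set $W_k=v$.

**Lemma 3.2.** *If $U\in\mathcal U$ and $U\le\mathsf TU$, then $\mathsf{WADD}(\tau_U)\le D$ and $\mathsf{ARL}(\tau_U)\ge U(\mathbf D)$.*

*Proof.* Write $\tau=\tau_U$, and set $W_k=0$ and $U(W_k)=0$ for $k\ge\tau$. Take a law in $\mathfrak M^m_\nu$ and $k\ge\nu$. On $\{\tau\ge k\}$, Lemma 2.1(i) gives
$$
\mathbb E[W_{k,m}\mid\mathcal F_{k-1}]\le\mathbb E[g_m(X_k)\mid\mathcal F_{k-1}]\le W_{k-1,m}-1 .
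$$
Summing over $k\ge\nu$ gives $\mathbb E[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}]\le W_{\nu-1,m}\le D$.

Now take a law in $\mathfrak M_\infty$. On $\{\tau\ge k\}$,
$$
\mathbb E[U(W_k)\mid\mathcal F_{k-1}]=\mathbb E[\widehat U(g(X_k))\mid\mathcal F_{k-1}]\ge U(W_{k-1})-1. \tag{3.4}
$$
Hence $\mathbb E(\tau\wedge k)\ge U(\mathbf D)-\mathbb EU(W_k)\ge U(\mathbf D)\,\mathbb P(\tau\le k)$. If $\tau$ is almost surely finite, let $k\to\infty$. Otherwise $\mathbb E\tau=\infty$. ∎

**Lemma 3.3.** *Let $U_0\equiv1$ and $U_{j+1}=\mathsf TU_j$. Then $U_j$ increases to a fixed point $U^*\in\mathcal U$ of $\mathsf T$. With $\Gamma(D)=U^*(\mathbf D)$,*
$$
U_j\ge\big[1-(1-1/\Gamma(D))^{j+1}\big]\,U^* . \tag{3.5}
$$

*Proof.* The operator $\mathsf T$ is monotone and $U_1\ge U_0$, so $U_j\le\mathsf TU_j$ for all $j$. Apply Lemma 3.2 to $U_j$, and Lemma 2.2 to a pair attaining $I^*$. This shows that $\Gamma=\sup_jU_j(\mathbf D)$ is finite.

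Put $\theta_j=1-(1-1/\Gamma)^{j+1}$. We claim that $U_j\ge\theta_jU_l$ for all $l$. This holds for $j=0$. The map $U\mapsto\mathsf TU-1$ is monotone and positively homogeneous, so the claim for $j$ gives
$$
U_{j+1}\ge1+\theta_j(U_{l+1}-1)\ge\Big(\theta_j+\frac{1-\theta_j}{\Gamma}\Big)U_{l+1}=\theta_{j+1}U_{l+1}.
$$
This proves the claim, and with it (3.5) and uniform convergence. The limit therefore lies in $\mathcal U$. It is a fixed point because $\mathsf T$ is nonexpansive in the supremum norm. ∎

For the rest of this section $U=U^*$. We write $\tau^*_D$ for the corresponding test.

### 3.2. Least Favorable Distributions: State-Dependent Tilting

For $z\in\mathbb R_+^M$, put $|z|=\sum_mz_m$ and
$$
\Psi(z)=\max_{w\in\mathcal W}\{U(w)-z\cdot w\},\qquad
\Phi(z)=\max_{y\in[0,D]^M}\{\widehat U(y)-z\cdot y\}.
$$
By (3.2), $\Phi=\max(\Psi,0)$. Also $\Phi(0)=\Gamma(D)$.

**Lemma 3.4.** *There are Borel maps $z\mapsto\bar z\ge z$, $z\mapsto Q_z\in\mathcal Q$ and $z\mapsto P_{m,z}\in\mathcal P_m$ such that*
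$$
1+\mathbb E^{Q_z}\Phi\big(\bar z_1\ell_1(z,X),\dots,\bar z_M\ell_M(z,X)\big)+(D-1)|\bar z|\le\Psi(z)+D|z|. \tag{3.6}
$$
*Here $\ell_m(z,\cdot)$ is the density with respect to $Q_z$ of the absolutely continuous part of $P_{m,z}$.*

*Proof.* Let $K=\Gamma(D)/(D-1)$. For continuous $g:\mathscr X\to[0,D]^M$ and $\bar z_m\in[z_m,z_m+K]$, define
$$
\mathcal L=1+\mathbb E^Q\widehat U(g)+\sum_m\bar z_m\big(D-1-\mathbb E^{P_m}g_m\big).
$$
This is concave in $g$. It is affine and continuous in the measures $(Q,\bar z_1P_1,\dots,\bar z_MP_M)$, which range over a compact convex set. Its minimum over that set equals
$$
1+\min_Q\mathbb E^Q\widehat U(g)-z\cdot w(g)+D|z|-K\sum_m(w_m(g)-D)^+ . \tag{3.7}
$$

Let $\epsilon=\max_m(w_m(g)-D)^+$ and $t=(D-1)/(D-1+\epsilon)$. Then $w(tg)\le\mathbf D\wedge w(g)$. By concavity, $\widehat U(tg)\ge t\widehat U(g)\ge\widehat U(g)-K\epsilon$. Lemma 3.1 and $U=\mathsf TU$ now give
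$$
1+\min_Q\mathbb E^Q\widehat U(g)\le U(w(tg))+K\epsilon .
$$
So (3.7) is at most $\Psi(z)+D|z|$. By the minimax theorem, some $(\bar z,Q,P_1,\dots,P_M)$ satisfies
$$
\mathcal L\le\Psi(z)+D|z|\quad\text{for all continuous }g. \tag{3.8}
$$

Condition (3.8) is closed in $(z,\bar z-z,Q,P_1,\dots,P_M)$, so the choice can be made Borel in $z$. The densities can be taken finite and jointly Borel in $(z,x)$, as limits of ratios along refining finite partitions.

By approximation, (3.8) extends to Borel $g$. Take $g=0$ on a $Q$-null set carrying the singular parts of all the $P_m$. Elsewhere, let $g(x)$ be a Borel maximizer of $\widehat U(y)-\sum_m\bar z_m\ell_m(z,x)y_m$. This gives (3.6). ∎

Define a statistic by
$$
z_0=0,\qquad z_{k,m}=\bar z_m(z_{k-1})\,\ell_m(z_{k-1},X_k). \tag{3.9}
$$
Let $\mathbb P^{*m}_\nu\in\mathfrak M^m_\nu$ be the law under which $X_k$, given $\mathcal F_{k-1}$, has distribution $Q_{z_{k-1}}$ for $k<\nu$ and $P_{m,z_{k-1}}$ for $k\ge\nu$. Let $\mathbb P^*_\infty$ be the corresponding law with no change. Part (ii) of the next theorem says that these laws are least favorable.

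**Theorem 3.1 (Exact Minimax Robustness).**

*(i) For every $D>1$, $\mathsf{WADD}(\tau_D^*)\le D$ and $\mathsf{ARL}(\tau^*_D)=\Gamma(D)$.*

*(ii) Suppose that a test $\tau$ satisfies $\mathbb E^{*m}_\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}]\le D$ almost surely, for all $m$ and $\nu$. Then $\mathbb E^*_\infty\tau\le\Gamma(D)$.*

*(iii) For every $\gamma>1$,*
$$
D_{\rm var}(\gamma)=\min\{D>1:\Gamma(D)\ge\gamma\},
$$
*and the test $\tau^*_D$ with $D=D_{\rm var}(\gamma)$ attains the minimax delay.*

*Proof.* We begin with (ii). Let $w_{k,m}=\mathbb E^{*m}_{k+1}[(\tau-k)^+\mid\mathcal F_k]$, defined at every history by integrating against the post-change kernels. By assumption, $w_k\le\mathbf D$ almost surely under $\mathbb P^*_\infty$.

The post-change kernels do not depend on $\nu$. So on $\{\tau>k\}$, the number $w_{k,m}-1$ is the mean of $w_{k+1,m}$ when $X_{k+1}\sim P_{m,z_k}$. Dropping the singular part gives
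$$
\mathbb E^*_\infty[\ell_m(z_k,X_{k+1})\,w_{k+1,m}\mid\mathcal F_k]\le w_{k,m}-1 . \tag{3.10}
$$
Put $Y_k=\Phi(z_k)+z_k\cdot w_k\ge0$, and write $\bar z_k=\bar z(z_k)$. On $\{\tau>k\}$, (3.6) and (3.10) yield
$$
\begin{aligned}
1+\mathbb E^*_\infty[Y_{k+1}\mid\mathcal F_k]
&\le\Psi(z_k)+D|z_k|-\bar z_k\cdot(\mathbf D-w_k)\\
&\le\Psi(z_k)+z_k\cdot w_k\le Y_k .
\end{aligned}\tag{3.11}
$$
The second inequality uses $\bar z_k\ge z_k$ and $w_k\le\mathbf D$. Summing gives $\mathbb E^*_\infty\tau\le Y_0=\Gamma(D)$. This proves (ii), and (i) follows from (ii) and Lemma 3.2.

For (iii), let $D_*=D_{\rm var}(\gamma)$. By (i), $\Gamma(D)\ge\gamma$ implies $D\ge D_*$. By (ii), $\Gamma(D)\ge\gamma$ for every $D>D_*$. It remains to show that $D_*>1$ and $\Gamma(D_*)\ge\gamma$.

From (3.2), $\widehat U(y)\le y_1\Gamma(D)$. Together with (3.1) and (3.3), this gives, for any fixed $Q\in\mathcal Q$,
$$
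\Gamma(D)\le1+\Gamma(D)\,\mathbb E^Q\min\big\{D,\ (D-1)\big(n_1+c^s(X,\omega_{1,1})/r_1^s\big)\big\}.
$$
The expectation tends to $0$ as $D\downarrow1$. Hence $\Gamma(D)\to1$, and so $D_*>1$.

Fix $\epsilon\in(0,1)$, and let $\varphi(t)=(1-(1-\epsilon)^t)/\epsilon$. This function is increasing and strictly concave, with $\varphi(0)=0$ and $\varphi(t)=1+(1-\epsilon)\varphi(t-1)$. In particular $\varphi(D_*)<D_*$, so we can choose $D>D_*$ with $\varphi(D)\le D_*$.

Modify $\tau^*_D$ by replacing each continuation probability $\pi$ with $(1-\epsilon)\pi$, and repeat the proof of Lemma 3.2. After the change, Jensen's inequality gives
$$
\mathbb E[\varphi(W_{k,m})\mid\mathcal F_{k-1}]\le(1-\epsilon)\varphi(W_{k-1,m}-1)=\varphi(W_{k-1,m})-1 .
$$
So the modified test has delay at most $\varphi(D)\le D_*$. With no change, $U(W_k)$ falls by at most $1+\epsilon\Gamma(D)$ per step in conditional mean. So its $\mathsf{ARL}$ is at least $\Gamma(D)/(1+\epsilon\Gamma(D))\ge\gamma/(1+\epsilon\gamma)$. Part (ii), applied at $D_*$, gives $\Gamma(D_*)\ge\gamma/(1+\epsilon\gamma)$. Let $\epsilon\downarrow0$. ∎

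For a single scenario, the solution has a CuSum structure.

**Corollary 3.1.** *Let $M=1$, and let $A$ be the unique zero of $\Psi$. The LFDs can be chosen so that $\bar z=\max(z,z^\circ)$ for a constant $z^\circ>0$. Then $S_k=\log(z_k/z^\circ)$ satisfies*
$$
S_k=(S_{k-1})^++\log\ell(z_{k-1},X_k).
$$
*Moreover, the following hold $\mathbb P^*_\infty$-almost surely for $1\le k\le\tau^*_D$.*

*(a) The test stops if $z_k>A$ and continues if $z_k<A$.*

*(b) The number $z_k$ is a supergradient of $\widehat U$ at $D\wedge C_{\lambda,a}(X_k)$, where $(\lambda,a)$ are the parameters used at time $k$.*

*Proof.* Let $z^\circ=\bar z(0)$. The right side of (3.8) is nondecreasing in $z$, so the choice made at $0$ also serves for every $z\le z^\circ$. For $z>z^\circ$, take the convex combination of the choices $(Q,\bar zP)$ made at $0$ and at $z$ whose second component has mass $z$. It satisfies (3.8) because $\mathcal L$ is affine.

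We show by induction that $\Phi(z_k)+z_kW_k=U(W_k)$ on $\{\tau_D^*>k\}$. This holds at $k=0$. Suppose that it holds at $k$, and let $y=g(X_{k+1})$. The calculation (3.11), with $W_k$ and $y$ in place of $w_k$ and $w_{k+1}$, combines with (3.4) to give
$$
\mathbb E^*_\infty[\Phi(z_{k+1})+z_{k+1}y\mid\mathcal F_k]\le U(W_k)-1\le\mathbb E^*_\infty[\widehat U(y)\mid\mathcal F_k].
$$
Since $\Phi(z)+zy\ge\widehat U(y)$ always, the two integrands agree almost surely. This is (b). It also gives
$$
\Phi(z_{k+1})\le\pi\,\big(U(v)-z_{k+1}v\big)\le\pi\,\Psi(z_{k+1}).
$$
Thus $\pi=1$ if $\Psi(z_{k+1})>0$, and $\pi=0$ if $\Psi(z_{k+1})<0$. This is (a). If $\pi>0$, the same display forces $U(v)-z_{k+1}v=\Phi(z_{k+1})$, which completes the induction.

Finally, $z^\circ=0$ would give $z_k\equiv0$. By (a) the test would never stop, contradicting Theorem 3.1(ii). ∎

Part (b) is the finite-$\gamma$ counterpart of Theorem 3.1 of XLV. Where $\widehat U$ is differentiable, their tilt $e^{-C_{\lambda,a}(x)}$ is replaced by $\widehat U'(D\wedge C_{\lambda,a}(x))$, and $(\lambda,a)$ now depends on the state.

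**Remark 3.1 (Computation).** The objective in (3.3) is concave in the $\sum_m(n_m+1)$ parameters, because $C_{\lambda,a}(x)$ is concave in $(\lambda,a)$ and $\widehat U$ is concave and nondecreasing. These programs can be solved offline. Online, each step needs $\sum_mn_m$ distance evaluations, as for the DR-CuSum test. Every iterate $U_j$ already yields a test with delay at most $D$, and (3.5) bounds its loss in mean time to false alarm.

## 4. The Resulting Detection Delay

### 4.1. Optimality up to an Additive Constant

In this section we assume the following condition.

**(S)** For each $m$, there are $Q\in\mathcal Q$ and $P$ with $\mathsf W_s(P,\widehat P_m)<r_m$ and $\mathsf{KL}(P\|Q)<\infty$.

It holds if some $Q\in\mathcal Q$ has all the training samples in its support: condition $Q$ on a small ball around each sample and average. In particular it holds for a known, everywhere positive density, and for a pre-change Wasserstein ball of positive radius.

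The next lemma extends the dual problem of XLV to a composite $\mathcal Q$. It is a finite-dimensional instance of the growth-rate duality studied by Grünwald, de Heide, and Koolen (2024) and Ram et al. (2026). We include a proof because we need the maximum to be attained.

**Lemma 4.1.** *Let $\eta_m(\lambda,a)=\max_{Q\in\mathcal Q}\mathbb E^Q\exp(-C^{(m)}_{\lambda,a})$. Then*
$$
I_m=\max_{\lambda\ge0,\ a\in\mathbb R^{n_m}}\{-\kappa_m(\lambda,a)-\log\eta_m(\lambda,a)\}. \tag{4.1}
$$

*Proof.* We drop the index $m$. The Donsker–Varadhan inequality gives
$$
-\log\eta\le\mathsf{KL}(P\|Q)+\mathbb E^PC_{\lambda,a} \tag{4.2}
$$
for $Q\in\mathcal Q$ and $P$ in the ball. By Lemma 2.1(i), the objective is at most $I$.

For the reverse inequality, recall that $\mathsf{KL}(P\|Q)=\sup_f\{\mathbb E^Pf+1-\mathbb E^Qe^f\}$ over bounded continuous $f$. The minimax theorem and $1-t\le-\log t$ give
$$
I\le\sup_f\Big\{\min_P\mathbb E^Pf-\log\max_Q\mathbb E^Qe^f\Big\}.
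$$
Lemma 2.1(ii), applied to $-f$, gives $(\lambda,a)$ whose objective is at least the expression in braces.

It remains to prove attainment. The objective is upper semicontinuous, and it is unchanged when a constant is added to $a$. So assume $\min_ia_i=0$. Take $(Q,P)$ from (S), and let $r'=\mathsf W_s(P,\widehat P)<r$. An optimal coupling gives $\mathbb E^PC_{\lambda,a}\le\kappa-\lambda(r^s-r'^s)$. Reassigning the mass coupled with the largest $a_i$ to an index with $a_i=0$ gives
$$
\mathbb E^PC_{\lambda,a}\le\kappa-\frac1n\max_ia_i+\lambda\max_i\mathbb E^Pc^s(X,\omega_i).
$$
By (4.2), the first estimate bounds $\lambda$ on each superlevel set of the objective. The second then bounds $a$. ∎

At a maximizer of (4.1), put $Z_m=-C^{(m)}_{\lambda,a}-\log\eta_m(\lambda,a)$. Let $B=\max_m\sup_xZ_m(x)$, which is finite. Let $J^*>0$ be the quantity $J$ of Lemma 2.2 for a pair attaining $I^*$.

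**Theorem 4.1.** *For every $\gamma>1$,*
$$
\frac{\log(1+\gamma J^*)}{I^*}\le D_{\rm or}(\gamma)\le D_{\rm iid}(\gamma)\le D_{\rm var}(\gamma)\le\frac{\log\big(1+(M\gamma+1)I^*\big)+B}{I^*}.
$$
*In particular, the test of Theorem 3.1(iii) has delay $\log\gamma/I^*+O(1)$. It is minimax up to $O(1)$ in the i.i.d. model, and in every model lying between the i.i.d. and time-varying ones.*

*Proof.* The lower bound is Lemma 2.2. The upper bound uses only that, with $I=I^*$,
$$
\mathbb E^Qe^{Z_m}\le1\ \ (Q\in\mathcal Q),\qquad \mathbb E^PZ_m\ge I>0\ \ (P\in\mathcal P_m),\qquad Z_m\le B. \tag{4.3}
$$
Let $R_{0,m}=0$ and $R_{k,m}=(R_{k-1,m}+I)e^{Z_m(X_k)}$. Stop when $\max_mR_{k,m}\ge M\gamma I$. With no change, $\sum_mR_{k,m}-MIk$ is a supermartingale. Optional stopping and Fatou's lemma give $\mathsf{ARL}\ge\gamma$.

By convexity, $\log(1+ye^z)\ge\log(1+y)+yz/(1+y)$. Take $y=R_{k-1,m}+I$. Under scenario $m$, the conditional mean increment of $\log(1+R_{k,m})$ is then at least
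$$
\log\frac{1+y}{1+y-I}+\frac{yI}{1+y}\ge\frac{I}{1+y}+\frac{yI}{1+y}=I .
$$
Up to and including the stopping time, $0\le\log(1+R_{k,m})\le\log(1+(M\gamma+1)I)+B$. Summing the increments gives the delay bound. ∎

### 4.2. Comparison with the DR-CuSum Test

For $M=1$ and $\mathcal Q=\{Q\}$, the DR-CuSum test of XLV uses the score $Z=Z_1$. It stops when $S_k=(S_{k-1})^++Z(X_k)$, started from $S_0=0$, reaches a threshold $b$. The next result shows that its guarantee is not uniform in the training data, however $b$ is chosen.

**Proposition 4.1.** *Let $Q=\mathcal N(0,1)$, $c(x,x')=|x-x'|$, $s=2$, $r=1$ and $n\ge2$. Suppose that $n-1$ training samples equal $2$ and the last equals $21\sqrt n$. For every $\gamma\ge7$ we have $D_{\rm var}(\gamma)\le8\log\gamma$. In contrast, any DR-CuSum test with mean time to false alarm at least $7$ has $\sup_{P\in\mathcal P}\mathsf{WADD}^{Q,P}\ge n$.*

*Proof.* Every training sample is at distance at least $2$ from $(-\infty,0]$. Hence $P(X\le0)\le1/4$ for all $P\in\mathcal P$. The score equal to $\log\frac32$ for $x>0$ and $\log\frac12$ for $x\le0$ therefore satisfies (4.3) with $I=1/8$ and $B=\log\frac32$. This gives
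$$
D_{\rm var}(\gamma)\le8\log\frac{27+3\gamma}{16}\le8\log\gamma .
$$

The DR-CuSum score has the form $Z(x)=\max_i\{\alpha_i-\lambda(x-\omega_i)^2\}$, where $\mathbb E^Qe^Z=1$ and $I^*=\frac1n\sum_i\alpha_i-\lambda$. We first show that $\lambda>4$. Let $\mu=\frac1n\sum_i\omega_i^2\ge441$, and recall that
$$
\mathbb E^Qe^{-\lambda(X-\omega)^2}=(1+2\lambda)^{-1/2}e^{-\lambda\omega^2/(1+2\lambda)} .
$$
If $\lambda\le4$, this forces $\alpha_i\le\frac49\omega_i^2+\log3$, and so $I^*\le\frac49\mu+\log3$. On the other hand, the choice $\lambda=12$, $a_i=-\frac{12}{25}\omega_i^2$ in (4.1) has $\eta\le2/5$, as there are only two distinct samples. So $I^*\ge\frac{12}{25}\mu-12$. The two bounds are incompatible, since $\frac8{225}\cdot441>12+\log3$.

Because every $\omega_i\ge2$ and $\lambda>4$,
$$
Z(x)\ge Z(1)+4(x-1)(3-x),\qquad 1\le x\le3 .
$$
Thus $Z\ge Z(1)+3$ on $[1.5,2.5]$. This interval has $Q$-probability greater than $0.06>e^{-3}$, so $Z(1)<0$. Also $Q[1,3]>1/7$. A threshold $b\le Z(1)$ would therefore give a mean time to false alarm below $7$, and hence $b>Z(1)$.

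The distribution $P=(1-\frac1n)\delta_1+\frac1n\delta_{21\sqrt n}$ lies in the ball. Under $P$ with $\nu=1$, the statistic equals $Z(1)<b$ until the value $21\sqrt n$ first appears. This takes $n$ steps on average. ∎

## 5. Uniformly Minimax Robust QCD: I.I.D. Observations

The constants in Theorem 4.1 depend on the uncertainty sets. Proposition 4.1 shows that such dependence can be decisive. We now remove it at first order. Neither (S) nor any condition on $I^*$ is needed.

**Theorem 5.1 (Uniform Minimax Robustness).** *There are absolute constants $c_0$ and $\gamma_0$ with the following property. Let $\gamma\ge\gamma_0$ and $\delta=(\log\gamma)^{-1/8}$. For every choice of $\mathscr X$, $s$, $\mathcal Q$ and $\mathcal P_1,\dots,\mathcal P_M$, there is a test $\tau$ with*
$$
\mathsf{ARL}(\tau)\ge\frac{\gamma^{1-4\delta}}{M}
\qquad\text{and}\qquad
\sup_{(Q,P)}\mathsf{WADD}^{Q,P}(\tau)\le(1+c_0\delta)\,D_{\rm or}(\gamma).
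$$

The proof is in Appendix B. Since $D_{\rm or}\le D_{\rm iid}$, for fixed $M$ the test is first-order minimax in both the delay and the logarithm of the false alarm level, uniformly over all instances. By Proposition 4.1, no such statement holds for the DR-CuSum test, at any rate $\delta\to0$.

Apart from a trivial case, the test is a bank of CuSum statistics that are reset at regular intervals. It uses a finite set $\mathcal E$ of positive functions $L$ with $\max_{Q\in\mathcal Q}\mathbb E^QL\le1$, a period $l$, and the recursions
$$
R^L_k=\max\big(R^L_{k-1},\ \mathbb I\{l\text{ divides }k\}\big)\,L(X_k),\qquad R_0^L=0. \tag{5.1}
$$
It stops when one of these reaches a threshold.

The KL divergence records only the mean of the log-likelihood ratio, and a rare large value can dominate that mean. The proof replaces it by a vector of divergences, each of which discounts log-likelihood ratios above a different level. For each $P$ in a ball, some $L\in\mathcal E$ either detects the change very quickly or matches the whole vector of some pair. In the second case it detects almost as fast as the oracle for that pair.

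## 6. Conclusion

We strengthened the first-order theorem of XLV in two directions, while allowing an uncertain pre-change distribution. For time-varying distributions, a recursive test is exactly minimax at every false alarm level. For i.i.d. observations, that test is within an additive constant of the optimum, and a second test is first-order optimal uniformly over all instances.

Exact optimality is claimed only for the time-varying model. The rate in Theorem 5.1 is slow and its bank of statistics is large, so that result is mainly of theoretical interest. Its best possible rate, and a numerical study of the iteration in Lemma 3.3, are natural next steps.

## References

Blackwell, D. 1956. "An analog of the minimax theorem for vector payoffs." *Pacific J. Math.* 6: 1–8.

Blanchet, J., and K. Murthy. 2019. "Quantifying distributional model risk via optimal transport." *Math. Oper. Res.* 44: 565–600.

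Brandão, F. G. S. L., A. W. Harrow, J. R. Lee, and Y. Peres. 2020. "Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements." *IEEE Trans. Inf. Theory* 66: 5037–5054.

Fan, K. 1953. "Minimax theorems." *Proc. Natl. Acad. Sci. USA* 39: 42–47.

Fauß, M., A. M. Zoubir, and H. V. Poor. 2020. "Minimax optimal sequential hypothesis tests for Markov processes." *Ann. Statist.* 48: 2599–2621.

Fellouris, G., and G. Sokolov. 2016. "Second-order asymptotic optimality in multisensor sequential change detection." *IEEE Trans. Inf. Theory* 62: 3662–3675.

Gao, R., and A. Kleywegt. 2023. "Distributionally robust stochastic optimization with Wasserstein distance." *Math. Oper. Res.* 48: 603–655.

Grünwald, P., R. de Heide, and W. Koolen. 2024. "Safe testing." *J. R. Stat. Soc. B* 86: 1091–1128.

Hou, Y., Y. Oleyaeimotlagh, R. Mishra, H. Bidkhori, and T. Banerjee. 2023. "Robust quickest change detection in non-stationary processes." arXiv:2310.09673.

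Huber, P. J., and V. Strassen. 1973. "Minimax tests and the Neyman–Pearson lemma for capacities." *Ann. Statist.* 1: 251–263.

Lai, T. L. 1998. "Information bounds and quick detection of parameter changes in stochastic systems." *IEEE Trans. Inf. Theory* 44: 2917–2929.

Lorden, G. 1971. "Procedures for reacting to a change in distribution." *Ann. Math. Statist.* 42: 1897–1908.

Molloy, T. L., and J. J. Ford. 2017. "Misspecified and asymptotically minimax robust quickest change detection." *IEEE Trans. Signal Process.* 65: 5730–5742.

Moustakides, G. V. 1986. "Optimal stopping times for detecting changes in distributions." *Ann. Statist.* 14: 1379–1387.

Page, E. S. 1954. "Continuous inspection schemes." *Biometrika* 41: 100–115.

Ram, A., M. Larsson, J. Ruf, and A. Ramdas. 2026. "Strong duality for the GROW criterion." arXiv:2606.24768.

Ram, A., and A. Ramdas. 2026. "Asymptotically optimal sequential change detection for bounded means." arXiv:2602.05272.

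Ramdas, A. 2026. "A complete characterization of sequential testability and change detectability in i.i.d. models." arXiv:2609.05752.

Shin, J., A. Ramdas, and A. Rinaldo. 2024. "E-detectors: A nonparametric framework for sequential change detection." *New England J. Statist. Data Sci.* 2: 229–260.

Spear, S. E., and S. Srivastava. 1987. "On repeated moral hazard with discounting." *Rev. Econ. Stud.* 54: 599–617.

Unnikrishnan, J., V. V. Veeravalli, and S. P. Meyn. 2011. "Minimax robust quickest change detection." *IEEE Trans. Inf. Theory* 57: 1604–1614.

Xie, L. 2022. "Minimax robust quickest change detection using Wasserstein ambiguity sets." arXiv:2204.13034.

Xie, L., Y. Liang, and V. V. Veeravalli. 2023. "Distributionally robust quickest change detection using Wasserstein uncertainty sets." arXiv:2309.16171. Conference version in AISTATS 2024.

## Appendix A: Proof of Lemma 2.2

Let $\ell=(dP/dQ)(X_{k+1})$ and $w_k=\mathbb E^{Q,P}_{k+1}[(\tau-k)^+\mid\mathcal F_k]$. Then $w_k\in[0,D]$ almost surely under $\mathbb P^Q_\infty$. Write $\mathbb E_k$ for $\mathbb E^Q_\infty[\,\cdot\mid\mathcal F_k]$, and work on $\{\tau>k\}$. There $w_k=1+\mathbb E_k[\ell w_{k+1}]$. So $y_k=2e^{I(D-w_k)}\in[2,2e^{ID}]$ satisfies
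$$
\mathbb E_k[\ell\log y_{k+1}]=\log y_k+I .
$$

Put $\chi(y)=y-\log y$, $\mu=y_k-1\ge1$ and $t=1+\mu\ell$. The inequality $y-t\log y\ge t-t\log t$ gives
$$
\chi(y_{k+1})\ge t-t\log t+\mu\ell\log y_{k+1}.
$$
Let $R_\mu=(Q+\mu P)/(1+\mu)$. Then $\mathbb E_kt=y_k$ and $\mathbb E_k[t\log t]=y_k\log y_k+y_k\mathsf{KL}(R_\mu\|Q)$. Therefore
$$
\mathbb E_k\chi(y_{k+1})-\chi(y_k)\ge\mu I-(1+\mu)\mathsf{KL}(R_\mu\|Q)=\mathsf{KL}(Q\|R_\mu)+\mu\,\mathsf{KL}(P\|R_\mu)\ge2J .
$$
The last step uses $\mu\ge1$ and the fact that $(P+Q)/2$ minimizes $\mathsf{KL}(Q\|\cdot)+\mathsf{KL}(P\|\cdot)$. Summing over $k$ gives
$$
2J\,\mathbb E^Q_\infty\tau\le\chi(2e^{ID})-\chi(2)\le2(e^{ID}-1).\qquad∎
$$

## Appendix B: Proof of Theorem 5.1

All constants, including those in $O(\cdot)$, are absolute, and $\gamma_0$ is taken large enough.

Let $D=(1+\delta)D_{\rm or}(\gamma)$. Every pair then has a test with delay at most $D$ and mean time to false alarm at least $\gamma$. If $D\ge\gamma^{1-\delta}$, an independent geometric time with mean $D$ proves the theorem. So assume
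$$
b:=\log(\gamma/D)\ge\delta\log\gamma=\delta^{-7}.
$$
Put $h=\delta b/\log(1/\delta)$ and $x_0=(1-\delta)b$. Then $\delta^{-5}\le h\le b$ and $e^{-\delta b/h}=\delta$.

### B.1. A Family of Divergences

Let $F(t)=1/(1+e^{-t/h})$, and define
$$
f_t(z)=\frac{F(t)-F(t-z)}{F'(t)}=\frac{h\,(e^{z/h}-1)}{F(t)+(1-F(t))e^{z/h}},\qquad f_{-\infty}(z)=h(1-e^{-z/h}).
$$
The second expression shows that $f_t(z)$ is nondecreasing in $t$ and at most $h(1+e^{t/h})$. Also $f_t(0)=0$, $f_t'(z)=F'(t-z)/F'(t)>0$, and $|f_t''|\le f_t'/h$. Consequently $f_t(\log v)$ is concave in $v$, while $\psi_t(v)=vf_t(\log v)$ is convex, since $v\psi_t''(v)=(f'_t+f''_t)(\log v)$.

For a pair $(Q,P)$, let $Z=\log(dP/dQ)$, with $Z=+\infty$ on a $Q$-null set carrying the singular part of $P$. Define
$$
H_t(Q,P)=\mathbb E^Pf_t(Z),\qquad \rho(\alpha)=\mathbb E^Pe^{-\alpha Z}\quad(0<\alpha\le1).
$$
The function $\rho$ is convex and at most $1$, and $H_{-\infty}=h(1-\rho(1/h))$.

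The quantity $H_t$ is the $f$-divergence generated by $\psi_t$. It is thus nonnegative and jointly convex in $(Q,P)$. It is also finite and nondecreasing in $t$. If $\psi_t''\le K\psi_{t'}''$, then $H_t\le KH_{t'}$, because $K\psi_{t'}-\psi_t$ is convex and vanishes at $1$. With $\beta=(h+1)/(h-1)$, the bounds $|(\log F')'|\le1/h$ and $F'(t)\le e^{t/h}/h$ therefore give
$$
H_t\le\beta e^{2|t-t'|/h}H_{t'},\qquad H_t\le\beta(1+e^{t/h})^2H_{-\infty}. \tag{B.1}
$$

### B.2. Consequences of the Oracle Test

Let $S_k=\sum_{j\le k}Z(X_j)$, where the $X_j$ are i.i.d. with law $P$, and put
$$
u(x)=\sum_{k\ge0}\mathbb E^PF(x-S_k).
$$

**Lemma B.1.** *There is an absolute constant $c_1>0$ such that every pair satisfies $H_{-\infty}\ge c_1h/D$ and $u(x_0)\le(1+O(\delta))D$. Moreover, $u$ is finite everywhere.*

*Proof.* The first step is a discounted version of an argument of Lai (1998). Let $\tau$ be the test for this pair. On every path, $\sum_{k<\tau}e^{-(\tau-k)/D}\le D$, with the terms read as $0$ if $\tau=\infty$. On the other hand, $\sum_k\mathbb P^Q_\infty(\tau>k)\ge\gamma$. So for some $k$, with positive probability, $\tau>k$ and
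$$
\mathbb E^Q_\infty[e^{-(\tau-k)/D}\mid\mathcal F_k]\le D/\gamma=e^{-b}.
$$
By Fubini's theorem, for almost every such history the remaining time $\sigma$ is a test with $\mathsf{WADD}^{Q,P}(\sigma)\le D$ and $\mathbb E^Q_\infty e^{-\sigma/D}\le e^{-b}$. Fix one such $\sigma$. Make it stop also when $S_k=\infty$, which does not affect it under $Q$.

On $\{S_k<\infty\}$, the measure $P^{\otimes k}$ is absolutely continuous with respect to $Q^{\otimes k}$. Hence $\mathbb E^P[(\sigma-k)^+\mid\mathcal F_k]\le D$ almost surely for all $k$. Markov's inequality, applied to blocks of length $\lceil2D\rceil\le3D$, gives
$$
\mathbb P^P(\sigma>k)\le2\cdot2^{-k/(3D)}. \tag{B.2}
$$
A change of measure gives $\mathbb E^Pe^{b-S_\sigma-\sigma/D}\le1$. By the Cauchy–Schwarz and Jensen inequalities and (B.2),
$$
\mathbb E^Pe^{(b-S_\sigma)/h}\le\big(\mathbb E^Pe^{2\sigma/(Dh)}\big)^{1/2}\le2. \tag{B.3}
$$

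Since $\rho(2/h)\le1$, we also have $\mathbb E^P[e^{-S_k/h};\sigma>k]\le\mathbb P^P(\sigma>k)^{1/2}$. Telescoping $e^{-S_k/h}$ up to time $\sigma$ now yields
$$
1=\mathbb E^Pe^{-S_\sigma/h}+(1-\rho(1/h))\sum_k\mathbb E^P[e^{-S_k/h};\sigma>k]\le2e^{-b/h}+(1-\rho(1/h))\,O(D).
$$
So $1-\rho(1/h)\ge c_1/D$, which is the first claim.

From $F(t)\le e^{t/h}$ we get $u(x)\le e^{x/h}D/c_1<\infty$. Splitting the sum that defines $u$ at $\sigma$ and using (B.3), we obtain
$$
u(x_0)\le\mathbb E^P\sigma+\mathbb E^Pu(x_0-S_\sigma)\le D+2\delta D/c_1 .\qquad∎
$$

### B.3. A Comparison Lemma

Call $L$ *admissible* if it is continuous, bounded, bounded away from zero, and satisfies $\mathbb E^QL\le1$ for all $Q\in\mathcal Q$. Define
$$
G_t(L,P)=\mathbb E^Pf_t(\log L),\qquad N(L)=\inf\Big\{k:\sum_{j\le k}\log L(X_j)\ge(1-2\delta)b\Big\}.
$$
Then $G_t$ is concave in $L$ and nondecreasing in $t$.

Let $\mathcal T$ consist of $-\infty$ and a grid of $[-b,3b]$ that has mesh at most $\delta h$ and includes both endpoints. We can take its size to be $n_0=O(\delta^{-2}\log(1/\delta))$. Put $c_2=4+4/c_1$.

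**Lemma B.2.** *Let $L$ be admissible and $P\in\mathcal P$. Then $\mathbb E^PN(L)\le(1+O(\delta))D$ under either of the following conditions.*

*(a) $G_{-\infty}(L,P)\ge2b/(\delta D)$.*

*(b) For some pair $(Q',P')$, $G_t(L,P)\ge(1-c_2\delta)H_t(Q',P')$ for all $t\in\mathcal T$.*

*Proof.* Write $G_t=G_t(L,P)$ and $N=N(L)$, and note that $\mathbb E^PL^{-1/h}=1-G_{-\infty}/h$.

Under (a), Markov's inequality gives $\mathbb P^P(N>k)\le e^{(b-kG_{-\infty})/h}$. Hence $\mathbb E^PN\le1+(b+h)/G_{-\infty}\le(1+\delta)D$.

Now assume (b), and let $S_k$, $u$, $\rho$ and $H_t$ refer to $(Q',P')$. By monotonicity in $t$ and (B.1), $G_t\ge(1-O(\delta))H_t$ for all $t\le3b$. Also $G_t\ge0$ for every $t$. With $t_k=x-S_k$, the definition of $f_t$ gives
$$
\begin{aligned}
\Delta(x):=u(x)-\mathbb E^Pu(x-\log L)&=\sum_k\mathbb E^{P'}[F'(t_k)G_{t_k}]\ge0,\\
F(x)=u(x)-\mathbb E^{P'}u(x-S_1)&=\sum_k\mathbb E^{P'}[F'(t_k)H_{t_k}].
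\end{aligned}
$$

We bound the part of the second sum where $t_k>3b$. For $t>3b$, (B.1) gives
$$
F'(t)H_t\le\beta(1-\rho(1/h))e^{t/h}\le\beta(1-\rho(1/h))e^{(2t-3b)/h}.
$$
Convexity of $\rho$ and $\rho(1)\le1$ give $1-\rho(2/h)\ge\frac{h-2}{h-1}(1-\rho(1/h))$. So for $x\le b$, that part is at most
$$
\beta\,\frac{1-\rho(1/h)}{1-\rho(2/h)}\,e^{(2x-3b)/h}=O(\delta).
$$
Since $F(\delta b)=1/(1+\delta)$, it follows that $\Delta(x)\ge1-O(\delta)$ for $\delta b\le x\le b$.

Let $x_k=x_0-\sum_{j\le k}\log L(X_j)$, with observations drawn from $P$. On $\{N>k\}$ we have $x_k>\delta b$. Summing the mean decrements of the nonnegative supermartingale $u(x_k)$ gives
$$
(1-O(\delta))\sum_k\mathbb P^P(N>k,\ x_k\le b)\le u(x_0)\le(1+O(\delta))D .
$$
Finally, $G_{-\infty}\ge c_1h/(2D)$ by (b) and Lemma B.1. So $\mathbb P^P(x_k>b)\le\delta(1-c_1/(2D))^k$, and these probabilities sum to $O(\delta)D$. Adding the two sums proves the lemma. ∎

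### B.4. A Small Family of Statistics

**Lemma B.3.** *For each $m$ there is a set $\mathcal E_m$ of at most $e^{\delta b}$ admissible functions such that every $P\in\mathcal P_m$ satisfies condition (a) or (b) of Lemma B.2 for some $L\in\mathcal E_m$.*

*Proof.* Regard $G$ and $H$ as vectors indexed by $\mathcal T$. For a probability vector $y$ on $\mathcal T$, let
$$
V(y)=\inf\{y\cdot H(Q,P):Q\in\mathcal Q,\ P\in\mathcal P_m\}.
$$
This is finite, and it is positive by Lemma B.1.

*Step 1: one function for each $y$.* We claim that some admissible $L_y$ satisfies
$$
y\cdot G(L_y,P)\ge(1-\delta)V(y)\quad\text{for all }P\in\mathcal P_m . \tag{B.4}
$$
For $\theta\in[0,1]$, and for continuous $L$ that are bounded and bounded away from zero, consider
$$
\theta\,\big[y\cdot G(L,P)-(1-\delta)V(y)\big]+(1-\theta)\,\big[1-\mathbb E^QL\big].
$$
This is concave in $L$. It is affine and continuous in $(\theta P,(1-\theta)Q)$, which ranges over a compact convex set.

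For a given $(Q,P)$, both brackets are positive at $L=(1-2\epsilon)(e^Z\wedge\epsilon^{-1})+\epsilon$ when $\epsilon$ is small. Indeed $\mathbb E^QL\le1-\epsilon$, and $G(L,P)\to H(Q,P)$ by dominated convergence, using $\rho(1/h)\le1$. Both brackets stay positive after approximating this $L$ by a continuous function. By the minimax theorem, one $L$ makes the displayed expression positive for all $(\theta,Q,P)$. Taking $\theta=0$ and $\theta=1$ proves the claim.

*Step 2: finitely many $y$.* Let $K=\beta(1+e^{3b/h})^2$. Then $H_t\le KH_{-\infty}$ and $G_t\le hK$ on $\mathcal T$. Let $\mathcal Y$ be the set of probability vectors whose entries are multiples of $1/\lceil n_0K/\delta\rceil$. Then $\log|\mathcal Y|=O(\delta^{-3}\log^2(1/\delta))$.

Given any $y$, form $\tilde y\in\mathcal Y$ by rounding down the entries at finite $t$ and moving the excess to $t=-\infty$. This lowers $y\cdot H$ by at most $\delta H_{-\infty}\le\delta\,y\cdot H$, and it cannot raise $y\cdot G$. So for all $P\in\mathcal P_m$,
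$$
y\cdot G(L_{\tilde y},P)\ge(1-\delta)V(\tilde y)\ge(1-\delta)^2V(y). \tag{B.5}
$$

*Step 3: matching one pair in every coordinate.* Fix $P\in\mathcal P_m$, and consider two subsets of $\mathbb R^{\mathcal T}$. The first is the convex hull of $\{G(L_y,P):y\in\mathcal Y\}$. The second consists of the vectors that dominate $(1-3\delta)H(Q',P')$ for some $(Q',P')\in\mathcal Q\times\mathcal P_m$. It is convex because $H$ is jointly convex.

If the sets were disjoint, a nonzero linear functional would separate them. Its coefficients would be nonnegative, since the second set is closed upward, so it could be normalized to a probability vector $y$. Then (B.5) would give $(1-\delta)^2V(y)\le(1-3\delta)V(y)$, which is false.

Hence the sets meet. By Carathéodory's theorem, there are convex weights $\pi_y$, at most $n_0+1$ of them nonzero, and a pair $(Q',P')$ such that
$$
\bar G_t:=\sum_y\pi_yG_t(L_y,P)\ge(1-3\delta)H_t(Q',P')\ge0,\qquad t\in\mathcal T. \tag{B.6}
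$$

*Step 4: finitely many weights.* Let $\pi_{\min}=\delta/(n_0KD)$. Let $\Pi$ consist of $0$ and the powers $(1-\delta^4)^i$, $i\ge0$, that are at least $\pi_{\min}$. As $\log D\le\delta^{-8}$, we have $|\Pi|=O(\delta^{-12})$.

Let $\mathcal E_m$ be the set of all functions $1+\sum_{y\in\mathcal Y}\pi'_y(L_y-1)$ whose weights lie in $\Pi$, sum to at most $1$, and have at most $n_0+1$ nonzero entries. These functions are admissible and include each $L_y$. Moreover,
$$
\log|\mathcal E_m|\le(n_0+1)\log(|\mathcal Y||\Pi|)=O(\delta^{-5}\log^3(1/\delta))\le\delta^{-6}\le\delta b .
$$

If some $L_y$ with $y\in\mathcal Y$ satisfies (a) for $P$, we are done. Otherwise write $G_t^y=G_t(L_y,P)$. Using $G_t^y\ge G^y_{-\infty}$ and then $\bar G_{-\infty}\ge0$, we get
$$
\sum_y\pi_y(G_t^y)^+-\bar G_t=\sum_y\pi_y(G^y_t)^-\le\sum_y\pi_y(G^y_{-\infty})^-\le\sum_y\pi_y(G^y_{-\infty})^+\le\frac{2b}{\delta D}.
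$$
Round each $\pi_y$ down to $\pi_y'\in\Pi$, so that $0\le\pi_y-\pi'_y\le\delta^4\pi_y+\pi_{\min}$. Let $L\in\mathcal E_m$ have the weights $\pi'_y$. By concavity and $G_t(1,P)=0$,
$$
G_t(L,P)\ge\sum_y\pi'_yG_t^y\ge(1-\delta^4)\bar G_t-\frac{2\delta^3b}{D}-(n_0+1)\pi_{\min}hK\ge(1-\delta^4)\bar G_t-\frac{4\delta h}{D}.
$$
By Lemma B.1, $h/D\le H_t(Q',P')/c_1$. Together with (B.6), this gives (b). ∎

### B.5. Completion of the Proof

Run (5.1) with $\mathcal E=\bigcup_m\mathcal E_m$ and $l=\lceil\delta D\rceil$. Let $\tau$ be the first time at which some $R_k^L\ge e^{(1-2\delta)b}$.

Under any law in $\mathfrak M_\infty$, the process $\sum_LR_k^L-|\mathcal E|\lfloor k/l\rfloor$ is a supermartingale. Optional stopping and Fatou's lemma give
$$
\mathbb E\tau\ge\frac{l\,e^{(1-2\delta)b}}{|\mathcal E|}\ge\frac{\delta De^{(1-3\delta)b}}{M}=\frac{\delta\gamma e^{-3\delta b}}{M}\ge\frac{\gamma^{1-4\delta}}{M}.
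$$

Now let the post-change distribution be $P\in\mathcal P_m$, and take $L\in\mathcal E_m$ from Lemma B.3. Whatever the past, at most $l-1\le\delta D$ post-change observations precede the next reset. From that reset on, $R^L_k$ is at least the product of the new factors $L(X_j)$. By Lemma B.2,
$$
\mathsf{WADD}^{Q,P}(\tau)\le\delta D+\mathbb E^PN(L)\le(1+O(\delta))D=(1+O(\delta))\,D_{\rm or}(\gamma).\qquad∎
$$
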